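# Fast-Forwarding Diffusions on Metric Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A metric graph is a network whose edges are intervals. A tracer moving through it can be studied by solving a Fokker–Planck equation or by sampling particles. Existing samplers follow the particle from vertex to vertex, so long horizons, strong drifts and short edges all make them slow. We ask whether a sampler has to follow the particle, and show that it does not. On any finite metric graph with coefficients constant on each edge, we give random access to a path that is uniformly within $\varepsilon$ of the diffusion with probability $1-\varepsilon$. The cost of a query is polynomial in the number of edges and in the *logarithms* of the horizon, the drifts, the lengths and $1/\varepsilon$. It is nearly linear in the number of edges on tree-like networks. We also show that solvers cannot match this. Computing probabilities to the same precision is #P-hard, and even at constant accuracy every mesh can need exponentially many unknowns. Under the subset sum assumption, abandoning meshes does not help.

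## 1 Introduction

Metric graphs describe media made of thin channels, such as capillary beds, dendrites and fractured rock. Diffusions on them are well understood analytically (Freidlin & Wentzell, 1993; Freidlin & Sheu, 2000), and several algorithms now simulate them. Dwaraknath & Ying (2025) split each Euler–Maruyama step at the vertices it crosses. On a vascular network with a constant velocity in each vessel, they report large speedups over a finite volume solver. Lejay (2003) moves the particle between vertices using exit times. Anagnostakis (2025) runs a random walk on a mesh and proves path-space convergence at rates approaching $1/2$ in the cell size. Basti et al. (2026) give Markov chain approximations that allow sticky vertices.

All of these methods do work for every passage from one vertex to another that they simulate. On a cycle with edges of length $l$ and drift $\mu$, the particle makes on the order of $T(|\mu|/l+1/l^2)$ passages by time $T$. This is exponential in the number of digits of the input. On the real line, Lévy's midpoint construction reaches any time without visiting the earlier ones, and for a finite Markov chain repeated squaring does the same. Both shortcuts use the transition kernel, which amounts to solving the Fokker–Planck equation.

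The comparison made by Dwaraknath and Ying therefore raises a question. *Can a diffusion on a metric graph be sampled without following the particle and without solving the equation, and is sampling then provably the easier task?*

We answer both parts affirmatively. We write the walk on an exponentially fine mesh as the output of a short random grammar without recursion. The random choices are attached to the symbols of the grammar. Because there is no recursion, the duration of an exponentially long stretch of the path can be found in one pass over the symbols. A binary search then finds the step in progress at any given time.

Several ingredients are known. The mesh walk is a variant of those of Étoré & Lejay (2007) and Anagnostakis (2025), and its dyadic nesting goes back to Knight (1962). Describing paths by eliminating vertices is classical (Tarjan, 1981). The closest algorithm is that of Athènes & Bulatov (2014), who use elimination to sample hop counts and exit times of a finite chain. We need the position at a prescribed time, on a mesh too large to list. Drawing partial sums of random bits on demand is a device of Goldreich et al. (2010), also used for growth models by Friedrich & Levine (2013). Biswas et al. (2022) study random access to walks on discrete graphs.

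### 1.1 Outline

Section 2 fixes the model. Section 3 gives the algorithm and its guarantees, and Section 4 gives the lower bounds for solvers. The proofs are in Appendix A.

### 1.2 Contributions

- We give random access to an $\varepsilon$-accurate path at a cost polylogarithmic in $1/\varepsilon$, the horizon, the drifts and the lengths (Theorem 5). To our knowledge, this is the first simulation algorithm on general metric graphs that is polynomial in the length of its input.
- We sample the position at time $T$ to total variation error $\varepsilon$ at the same cost (Corollary 1).
- For Lipschitz drifts, the cost grows as $\sqrt T/\varepsilon$ up to logarithms (Corollary 3).
- We prove three lower bounds for Fokker–Planck solvers, one of them unconditional (Theorem 6).

## 2 Background

### 2.1 Metric Graphs

**Definition 1 (Metric Graph).** Let $(V,E)$ be a finite connected graph with $n$ vertices and $m$ oriented edges. Parallel edges are allowed, and loops are not. The metric graph $\Gamma$ identifies each edge $e$ with an interval $[0,l_e]$, where $0<l_e<\infty$. We write $\operatorname{dist}$ for its path metric and $|\Gamma|$ for its total length.

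The particle starts at a vertex $x_0$. This is no restriction, since a vertex can be inserted anywhere.

**Definition 2 (Elimination Tree).** An elimination tree is a tree on $V$, rooted at $x_0$, such that every edge of $\Gamma$ joins a vertex to one of its ancestors. Its depth $d$ is the largest number of vertices on a path from the root.

A depth-first search tree gives $d\le n$. Recursive balanced separation gives $d=O(w\log n)$ for treewidth $w$. One can also achieve $d\le(m-n+1)+\log_2n+2$: put $x_0$ and at most $m-n+1$ vertices meeting all cycles at the top, then split the remaining forest at centroids. A connected graph with 1,458 vertices and 1,470 edges, the size of the vascular network above, thus admits $d\le25$.

### 2.2 Brownian Motions on Metric Graphs

Each edge has a constant drift $\mu_e$. Each vertex has jump probabilities $b_{ve}>0$ that sum to one over its edges. The process $X$ has generator $\mathcal Lf=\frac12f''+\mu_ef'$ on edge $e$, acting on continuous functions that satisfy

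$$\sum_{e\ni v}b_{ve}\,\partial_ef(v)=0. \tag{1}$$

Here $\partial_e$ is the derivative along $e$ away from $v$. Constant diffusion coefficients $\sigma_e>0$ reduce to this case: divide $l_e$, $\mu_e$ and $b_{ve}$ by $\sigma_e$ and renormalize $b_v$.

**Theorem 1 (Itô formula; Freidlin & Sheu, 2000).** *There is a real Brownian motion $W$ such that*

$$df(t,X_t)=(\partial_t+\mathcal L)f(t,X_t)\,dt+f'(t,X_t)\,dW_t$$

*for every continuous $f$ that is smooth on each closed edge and satisfies (1). If these conditions hold only in a region, the formula holds until $X$ leaves it.*

The result is proved there on a star, and it extends to $\Gamma$ by localization.

Fix a horizon $T$ and a tolerance $\varepsilon$. Let $B$ be an integer such that

$$\Lambda:=2^B\ \ge\ \max\{m,\ T,\ 1/T,\ 1/\varepsilon,\ l_e,\ 1/l_e,\ |\mu_e|\}\quad\text{for all }e.$$

We take $B$ larger than a suitable absolute constant. All implied constants are absolute.

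## 3 A Fast-Forwarding Scheme for Metric Graphs

**The mesh walk.** Put $k=15B$ and cut each edge into $2^k$ equal cells. At a mesh node $z$, index the adjacent cells by $j$. Let $\delta_j$ be their lengths, $\mu_j$ their drifts away from $z$, and $b_j$ their jump probabilities, which are $1/2$ at interior nodes. Define

$$s_j(x)=\int_0^xe^{-2\mu_jy}\,dy,\qquad u_j(x)=2\int_0^xs_j(y)\,dy,$$

$$p_j(z)=\frac{b_j/s_j(\delta_j)}{\sum_ib_i/s_i(\delta_i)},\qquad h(z)=\sum_jp_j(z)\,u_j(\delta_j). \tag{2}$$

The walk $Z_0=x_0,Z_1,\dots$ waits for time $h(z)$ at $z$, then crosses cell $j$ with probability $p_j(z)$. Put $\hat\tau_i=\sum_{j<i}h(Z_j)$, and let $\hat X_t=Z_i$ for $\hat\tau_i\le t<\hat\tau_{i+1}$.

**Theorem 2 (The mesh walk is accurate).** *The processes can be coupled so that*

$$\mathbb P\Big[\sup_{t\le T}\operatorname{dist}(\hat X_t,X_t)>\varepsilon\Big]\le\varepsilon.$$

*Moreover, $\hat\tau_{2^K}>T$ for $K=34B$.*

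**The walk as a word.** Record each step by one of $4m$ *letters*. The letter gives the edge, the direction, and whether the step leaves a vertex or an interior node. A letter $a$ determines the probability and the duration $h(a)$ of its step.

The node that a step leaves can be recovered from its letter and the counts of all earlier letters. If it is a vertex, the letter names it. If it is interior to $e$, its index is the number of earlier forward steps on $e$ minus the number of earlier backward steps, modulo $2^k$. This is because each completed visit to $e$ contributes $0$ or $\pm2^k$.

**Definition 3 (Program).** A program is a list of symbols. Each symbol $S$ is one of the following:

- a letter or the empty word;
- a concatenation $S\to S'S''$;
- a choice $S\to S'\mid S''$, which takes $S'$ with probability $p_S$.

The symbols $S'$ and $S''$ must come later in the list than $S$. Expanding the first symbol, with an independent choice at every occurrence, gives a random derivation tree. Its leaves spell the output. The *size* $g$ is the number of symbols. The *height* $H$ is the largest number of concatenations on a branch of a derivation tree.

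**Theorem 3 (The walk has a short program).** *There is a program whose first $2^K$ output letters have exactly the law of the first $2^K$ steps of $Z$, with*

$$g=O(mB^2+nd^2),\qquad H=O(B(B+d)).$$

*There is another with $g=O(mB^2+n^3B)$ and $H=O(B^2)$. Given the elimination tree, each is built in $O(g)$ operations.*

An *operation* is an arithmetic step, an evaluation of $\exp$, a dictionary access, or a binomial, hypergeometric or normal draw.

**Searching the word.** Give each choice symbol $S$ its own sequence of independent Bernoulli$(p_S)$ bits, with partial sums $C_S(j)$. The $j$-th occurrence of $S$ from the left uses the $j$-th bit. Algorithm 1 draws only the partial sums it needs, and it keeps them between queries.

**Algorithm 1: Fast-forwarding**

```
procedure COUNT(S, j)              # initially only C_S(0) = 0 is stored
    if C_S(j) is not stored:
        i ← largest stored index below j
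        if no stored index exceeds j:
            z ← Binomial(j − i, p_S)
        else:
            i′ ← smallest stored index above j
            z ← Hypergeometric(population i′ − i,
                    successes C_S(i′) − C_S(i), draws j − i)
        store C_S(j) ← C_S(i) + z
    return C_S(j)

procedure CENSUS(S, c)             # counts each symbol in one subtree
    y ← indicator vector of S
    for each symbol D, in list order:
        if D → D′D″:
            add y(D) to y(D′);  add y(D) to y(D″)
        if D → D′ | D″:
            z ← COUNT(D, c(D) + y(D)) − COUNT(D, c(D))
            add z to y(D′);  add y(D) − z to y(D″)
    return y

procedure LOCATE(t)
    S ← first symbol;  c ← 0
    while S is not a letter:
        c(S) ← c(S) + 1
        if S → S′ | S″:
            z ← COUNT(S, c(S)) − COUNT(S, c(S) − 1)
            if z = 1 then S ← S′ else S ← S″
        else:                      # S → S′S″
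            y ← CENSUS(S′, c);  Δ ← sum of y(a)·h(a) over letters a
            if t < Δ then S ← S′
            else t ← t − Δ;  c ← c + y;  S ← S″
    return S, c
```

**Theorem 4 (Random access).** *Suppose every output of a program has total duration greater than $T$. Then calls to* LOCATE *with $t\in[0,T]$, chosen adaptively and in any order, are answered as if one output had been drawn in advance. Each call returns the letter in progress at time $t$ and the counts of all earlier letters. It uses $O(g(H+1))$ operations, and all counts are at most $2^H$.*

Theorems 2–4 together give the main result.

**Theorem 5 (Fast-forwarding).** *Algorithm 1 evaluates, at any adaptively chosen times, a single random path $\hat X$ that stays within $\varepsilon$ of $X$ on all of $[0,T]$ with probability at least $1-\varepsilon$. The number of operations per query is*

$$O\Big(\min\big\{\,mB(B+d)^3,\ \ mB^4+n^3B^3\,\big\}\Big).$$

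**Corollary 1 (Total variation).** *At the same cost, one can draw a point whose law is within total variation distance $\varepsilon$ of the law of $X_T$.*

### 3.1 Implementation in Finite Precision

The program can be built without subtracting probabilities, as in the elimination method of Grassmann et al. (1985). Rounding errors are therefore easy to control.

**Corollary 2 (Polynomial time).** *For rational input, the algorithm runs on a probabilistic Turing machine with failure probability at most $2\varepsilon$. The $q$-th query takes time polynomial in $\log q$ and in the binary length of the input, the query and $\varepsilon$.*

### 3.2 Extension to Langevin Diffusions

A variable drift can be frozen on short intervals. Subdividing edges adds little to the depth of the elimination tree, so the cost is nearly linear in the number of intervals.

**Corollary 3 (Lipschitz drifts).** *Suppose the drift is bounded by $\Lambda$ and is $\kappa$-Lipschitz on each edge, with $\kappa\le\Lambda$. Then Theorem 5 holds with failure probability $2\varepsilon$ and cost per query*

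$$O\Big(\big(m+\kappa|\Gamma|\sqrt T/\varepsilon\big)\,B(B+d)^3\Big).$$

## 4 Comparison with Fokker–Planck Solvers

### 4.1 A Chain of Bypasses

Let $a_1,\dots,a_r$ be nonnegative integers with sum $A$. For $1\le i\le r$, join $v_{i-1}$ to $v_i$ by two edges, of lengths $1$ and $1+a_i$. Attach an inlet of length $1$ before $v_0$ and an outlet of length $A+1$ after $v_r$. At each $v_i$, give every parallel edge jump probability $1/4$, and give the inlet or outlet $1/2$.

Start at $v_0$, give every edge the downstream drift $M$, and set

$$T=2^{-r-9},\qquad MT=r+A+\tfrac12.$$

This is a volume-conserving flow on a graph of maximum degree four. The particle's position on the outlet records the sum of the detours it took. The link between such sums and counting problems is known for Markov chains with costs (Haase & Kiefer, 2015).

### 4.2 Lower Bounds

The *subset sum assumption* concerns independent uniform $a\in\{0,\dots,4^r-1\}^r$ and $\xi\in\{0,1\}^r$. It says that no polynomial-time test distinguishes $(a,\ a\cdot\xi\bmod4^r)$ from a uniform pair with non-negligible advantage. Impagliazzo & Naor (1996) prove that it holds if subset sum with these parameters is one-way.

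Let $\rho_T$ be the density of $X_T$.

**Theorem 6 (Solving is hard).** *The following hold already for chains of bypasses.*

**(a)** *For each $r\ge3$ there is an instance with $m=2r+2$ and $B=O(r)$ on which every piecewise polynomial $f$ with $\|f-\rho_T\|_{L^1}\le1/2$ has at least $2^{r-2}$ coefficients, whatever its mesh and degrees.*

**(b)** *Given an instance, an interval $I$ and $\varepsilon$ in binary, computing $\mathbb P[X_T\in I]$ to within $\varepsilon$ is #P-hard.*

**(c)** *Cut the edges into unit cells. Under the subset sum assumption, no deterministic polynomial-time algorithm, given an instance and one cell $I$, returns a number $f_I$ such that $\sum_I|f_I-\mathbb P[X_T\in I]|\le1/4$ on every instance.*

Part (a) covers finite volume and finite element methods, including adaptive ones. Part (b) shows that the sampler of Theorem 5 could not have been built on a general high-precision evaluator of the transition kernel, unless #P problems are tractable. Part (c) allows any representation of the solution. It is an instance of the gap between generating and evaluating a distribution (Kearns et al., 1994).

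## 5 Conclusion, Limitations and Future Work

With coefficients constant on each edge, a diffusion on a metric graph can be sampled in polynomial time, however many vertex crossings it makes. Its Fokker–Planck equation can be exponentially harder to resolve.

These are worst-case statements. We have not implemented the algorithm or optimized its constants, and timestep splitting may well be faster at moderate parameters. The hard instances have Péclet numbers $|\mu_e|l_e$ that are exponential in $r$. We do not know whether polylogarithmic cost is possible for polynomial potentials, or whether $X_T$ can be sampled exactly at an expected cost that depends on $m$ alone.

## A Appendix: Proofs of Theorems

### A.1 The Mesh Walk Is Accurate

**Lemma 1.** *Let $0<\lambda\le1/\Lambda$ and $s<t$. If $\operatorname{dist}(X_s,X_t)\ge\lambda$, then $W$ oscillates by at least $\lambda/3-\Lambda(t-s)$ on $[s,t]$.*

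*Proof.* We claim that on some subinterval the particle stays in one open edge and its coordinate changes by at least $\lambda/3$. This is clear if it meets no vertex. If it meets a vertex $v$, then $X_s$ or $X_t$ is at distance at least $\lambda/2$ from $v$. So the path crosses the set of points at distance between $\lambda/6$ and $\lambda/2$ from $v$. Each component of that set lies in one open edge, since all edges have length at least $\lambda$. This proves the claim. On the subinterval, the coordinate satisfies $dx=\mu_e\,dt+dW$. ∎

*Proof of Theorem 2.* Fix a node $z$, and let $\tau$ be the exit time from the union of its cells. The function $u$ equal to $u_j$ on cell $j$ is nonnegative, satisfies (1) and has $\mathcal Lu=1$. By Theorem 1, $\tau$ is integrable and

$$\mathbb E_y\tau=\mathbb E_yu(X_\tau)-u(y). \tag{3}$$

If $\sum_jb_j\alpha_j=0$, the function equal to $\alpha_js_j$ on cell $j$ satisfies (1) and is annihilated by $\mathcal L$. The exit probabilities $\pi_j$ from $z$ therefore satisfy $\sum_j\pi_j\alpha_js_j(\delta_j)=0$ for all such $\alpha$. This forces $\pi_j=p_j(z)$, and then (3) gives $\mathbb E_z\tau=h(z)$. These formulas hold for cells of any length.

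Our cells have lengths between $\Lambda^{-16}$ and $\delta:=\Lambda^{-14}$. Since $|\mu_j|\delta_j\le\Lambda^{-13}$, we have $\delta_j^2/2\le u_j(\delta_j)\le2\delta_j^2$. Hence $h\ge\Lambda^{-32}/2$, which gives $\hat\tau_{2^K}\ge\Lambda^2/2>T$. Also $\mathbb E_y\tau\le2\delta^2$ for all $y$, so the Markov property gives

$$\mathbb E_z\tau^2=2\,\mathbb E_z\int_0^\tau\mathbb E_{X_t}[\tau]\,dt\le4\delta^2h(z). \tag{4}$$

Let $0=\tau_0<\tau_1<\cdots$ be the times at which $X$ reaches a node different from the previous one. We may take $Z_i=X_{\tau_i}$, and then $\tau_i-\hat\tau_i$ is a martingale. The index $N=\min\{i:\hat\tau_i>T\}$ is a bounded stopping time, and $\hat\tau_N\le2\Lambda$. By (4) and Doob's inequality,

$$\mathbb P\Big[\max_{i\le N}|\tau_i-\hat\tau_i|>\Lambda^{-7}\Big]\le\Lambda^{14}\cdot4\delta^2\cdot2\Lambda=8\Lambda^{-13}.$$

Outside this event, each $\hat X_t$ with $t\le T$ equals some $X_{t'}$ with $|t-t'|\le2\Lambda^{-7}$.

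Put $\theta=3\Lambda^{-7}$. Suppose $\operatorname{dist}(X_t,X_{t'})\ge1/\Lambda$ for some $t\le T$ and $|t-t'|\le\theta$. By Lemma 1, $W$ moves at least $1/(8\Lambda)$ from its initial value in one of the windows $[j\theta,(j+2)\theta]$, where $0\le j\le T/\theta$. Doob's inequality for fourth moments bounds the probability of this by

$$(T/\theta+1)\cdot3(2\theta)^2(8\Lambda)^4=O(\Lambda^{-2}).$$

The total failure probability is $O(\Lambda^{-2})\le1/\Lambda\le\varepsilon$. ∎

### A.2 The Walk Has a Short Program

*Proof of Theorem 3.* We work with finite measures $\alpha$ on words and write $|\alpha|$ for total mass. We use sums $\alpha+\beta$, concatenation products $\alpha\beta$, and stars $\alpha^*=\sum_{i\ge0}\alpha^i$ for $|\alpha|<1$. Zero terms are omitted. After normalization:

- a sum is a choice with probability $|\alpha|/(|\alpha|+|\beta|)$;
- a product concatenates independent words;
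- a star concatenates $G$ independent words, where $\mathbb P[G=i]=(1-q)q^i$ and $q=|\alpha|$.

A set of paths from a given node defines the measure that weights the word of each path by its probability.

*Inside an edge.* Number the nodes $0,\dots,2^k$, and let $j<k$. Start at an interior multiple of $2^j$ and stop when the displacement first equals $\pm2^j$. Let $\mathsf R_j$ and $\mathsf L_j$ be the measures of the paths ending to the right and to the left. Every step of these paths leaves an interior node, so the measures do not depend on the starting point. The measures $\mathsf R_0$ and $\mathsf L_0$ are single letters. Grouping moves of size $2^j$ in pairs gives, for $j<k-1$,

$$\mathsf R_{j+1}=(\mathsf R_j\mathsf L_j+\mathsf L_j\mathsf R_j)^*\,\mathsf R_j\mathsf R_j,\qquad\mathsf L_{j+1}=(\mathsf R_j\mathsf L_j+\mathsf L_j\mathsf R_j)^*\,\mathsf L_j\mathsf L_j.$$

Next consider paths that step from node $0$ into the edge and stop on reaching $2^j$ or returning to $0$. Let $\mathsf F_j$ and $\mathsf U_j$ be the measures of these two outcomes. Then $\mathsf F_0$ is a single letter, $\mathsf U_0=0$, and for $j<k$,

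$$\mathsf F_{j+1}=\mathsf F_j\mathsf R_j,\qquad\mathsf U_{j+1}=\mathsf U_j+\mathsf F_j\mathsf L_j.$$

Thus $\mathsf F_k$ describes crossings of the edge and $\mathsf U_k$ describes returns. The other end is treated symmetrically.

*Between vertices.* Let $\mathsf P(u,v)$ be the measure of the paths from $u$, stopped at their next visit to $V$, that end at $v$. It is a sum of measures $\mathsf F_k$ or $\mathsf U_k$. Removing a vertex $w$ from the stopping set changes it by

$$\mathsf P(u,v)\leftarrow\mathsf P(u,v)+\mathsf P(u,w)\,\mathsf P(w,w)^*\,\mathsf P(w,v). \tag{5}$$

Here $|\mathsf P(w,w)|<1$ because the walk is irreducible. Remove all vertices except $x_0$, each after its descendants in the elimination tree. The remaining entry $\mathsf P(x_0,x_0)$ is the law of an excursion from $x_0$. Squaring it $K$ times gives the first $2^K$ excursions, which contain the first $2^K$ steps.

*Removing stars.* In every star, replace $G$ by $\min(G,2^K)$, leaving all other choice probabilities unchanged. The repeated words are nonempty, so this preserves the first $2^K$ letters of the starred word. The first $2^K$ letters of a concatenation depend only on the first $2^K$ letters of each factor. By induction, the first $2^K$ letters of the output are preserved.

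The capped count equals $2^K$ with probability $q^{2^K}$. Otherwise its law is proportional to $q^i$ on $0\le i<2^K$. In that case its binary digits are independent, and digit $j$ equals one with probability $q^{2^j}/(1+q^{2^j})$. Repeated doubling gives symbols for $2^j$ independent copies of a word. So a capped star needs $O(K)$ symbols and adds $O(K)$ to the height.

*Size and height.* The edges contribute $O(mkK)$ symbols, of height $O(kK)$.

Throughout the elimination, $\mathsf P(u,v)\ne0$ only if $u=v$ or one is an ancestor of the other. Indeed, when $w$ is removed, its remaining neighbors are ancestors of $w$, and (5) only links those. Each removal therefore uses one star and $O(d^2)$ sums and products.

At that moment, the entries in the row and column of $w$ are sums of original entries and of terms created by descendants of $w$. Sums do not add to the height. By induction up the tree, the final height is $O(kK+dK)$. This proves the first pair of bounds.

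For the second pair, skip the elimination and square the matrix $\mathsf P$ a total of $K$ times. Use $\sum_v\mathsf P^{2^K}(x_0,v)$ as the first symbol. This adds $O(n^3K)$ symbols and adds $K$ to the height. In both constructions, each symbol costs $O(1)$ operations on masses. ∎

### A.3 Random Access

*Proof of Theorem 4.* First suppose all bit sequences are drawn in advance. Expand the derivation tree in preorder, letting the $j$-th node labelled $S$ use the $j$-th bit of $S$. Each bit is unread when it is used, so the tree has the correct law.

Let $x$ be a node labelled $S$, and let $c(D)$ count the nodes labelled $D$ strictly before $x$. We claim that CENSUS$(S,c)$ counts the nodes with each label in the subtree of $x$. Argue by induction along the list. When $D$ is reached, every symbol that can be its parent has been processed, so $y(D)$ is correct. A subtree is an interval in preorder, so its nodes labelled $D$ are the occurrences $c(D)+1,\dots,c(D)+y(D)$. If $D$ is a choice, exactly

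$$C_D\big(c(D)+y(D)\big)-C_D\big(c(D)\big)$$

of them take the first option. This proves the claim.

Consequently, the following hold for the current node $x$ whenever LOCATE tests its loop condition:

1. $c$ counts the nodes strictly before $x$.
2. $t$ is the query time minus the duration of the letters before $x$.
3. $t$ is nonnegative and less than the duration of the subtree of $x$.

By the third property, the descent never reaches the empty word, and it ends at the required letter. It visits at most $g$ symbols and calls CENSUS at most $H$ times, at cost $O(g)$ each. The tree has at most $2^H$ leaves, and no label repeats along a branch, so all counts are at most $2^H$.

Finally, condition on finitely many partial sums of a Bernoulli sequence. Between consecutive known indices the ones are uniformly arranged, and after the last index the bits are still independent Bernoulli variables. Thus COUNT draws from the correct conditional law. Each requested index is determined by earlier answers and the caller's own randomness. The answers therefore have the same joint law as if all bits had been drawn in advance. ∎

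### A.4 The Corollaries

*Proof of Corollary 1.* Put $u=\Lambda^{-4}$ and $\beta=\Lambda^{-6}$. We first show that

$$\mathbb P[\operatorname{dist}(X_t,V)\le\beta]=O(\Lambda^{-2})\quad\text{for all }t\ge u. \tag{6}$$

By the Markov property, it suffices to take $t=u$ and an arbitrary starting point $x$. Let $\zeta$ be the first time the particle is at distance $1/(4\Lambda)$ from $x$. Lemma 1 and Doob's inequality give $\mathbb P[\zeta\le u]=O(\Lambda^2u)=O(\Lambda^{-2})$.

If $\operatorname{dist}(x,V)\ge1/(2\Lambda)$, this proves (6). Otherwise, until time $\zeta$ the particle stays within $3/(4\Lambda)$ of one vertex $v$, and farther than $\beta$ from all others. With $z$ the distance to $v$, define

$$\psi(t,z)=a^{-1/4}e^{-z^2/(4a)},\qquad a=u-t+\beta^2.$$

This function satisfies (1) at $v$. On an edge with drift $\mu$ away from $v$,

$$(\partial_t+\mathcal L)\psi=\Big(-\frac{z^2}{8a^2}-\frac{\mu z}{2a}\Big)\psi\le\frac{\Lambda^2}2\psi.$$

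So $e^{-\Lambda^2t/2}\psi$ is a nonnegative supermartingale up to $\min(\zeta,u)$. It starts at no more than $u^{-1/4}$. If $\zeta>u$ and $z\le\beta$ at time $u$, it ends at no less than $\beta^{-1/2}/2$. That event thus has probability at most $2\beta^{1/2}u^{-1/4}=2\Lambda^{-2}$, which proves (6).

Now put $s=\Lambda^{-14}$. Query $\hat X_{T-s}$ with tolerance $\Lambda^{-9}$, which multiplies $B$ by a constant. Add a $\mathcal N(\mu_es,s)$ increment along its edge. If $\hat X_{T-s}$ is a vertex or the result leaves the edge, return any point.

With probability $1-O(\Lambda^{-2})$, the points $\hat X_{T-s}$ and $X_{T-s}$ lie on the same edge, within $\Lambda^{-9}$ of each other and at least $\beta/2$ from its ends. From such a pair, the two transition laws are each within $O(s/\beta^2)=O(\Lambda^{-2})$ of a normal law of variance $s$. These two normal laws are within $\Lambda^{-9}/\sqrt s=\Lambda^{-2}$ of each other. By convexity of total variation, the error is $O(\Lambda^{-2})\le\varepsilon$. ∎

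*Proof of Corollary 2.* The quantities in (2) can be computed to $P$ significant bits in polynomial time. The complements needed for stars are

$$1-|\mathsf R_j\mathsf L_j+\mathsf L_j\mathsf R_j|=|\mathsf R_j|^2+|\mathsf L_j|^2,\qquad1-|\mathsf P(w,w)|=\sum_{v\ne w}|\mathsf P(w,v)|.$$

All choice probabilities thus come from $O(g)$ additions, multiplications and divisions of positive numbers. In floating point, their exponents have polynomially many bits and their relative errors are at most $2^{O(g)-P}$. Round them to $P$ binary places.

A derivation makes at most $g2^H$ choices. For a suitable $P=O(g+B)$, it can therefore be coupled to agree with the exact derivation except with probability $\Lambda^{-2}$. Rounding the durations shifts the first $2^K$ clock values by at most $2^{K-P}\le\Lambda^{-7}$. The choice of $\theta$ in Section A.1 allows for this shift.

Binomial and hypergeometric laws are log-concave, so rejection sampling draws from them in $O(1)$ expected trials (Devroye, 1987). Their parameters here have polynomially many bits, and Stirling's series evaluates the acceptance probabilities to polynomially many digits. Carry out the $i$-th draw to total variation error $\Lambda^{-2}i^{-2}$, capping the number of trials accordingly. All added errors sum to $O(\Lambda^{-2})\le\varepsilon$. ∎

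*Proof of Corollary 3.* Cut edge $e$ into $1+\lfloor\kappa l_e\sqrt T/\varepsilon\rfloor$ equal pieces, with jump probabilities $1/2$ at the new vertices. Freeze the drift on each piece, which changes it by at most $\varepsilon/\sqrt T$.

Apply Girsanov's theorem to the Brownian motion of Theorem 1. The martingale problem is well posed (Freidlin & Wentzell, 1993), so the change of measure takes one diffusion to the other. The relative entropy of their path laws on $[0,T]$ is at most $\varepsilon^2/2$. By Pinsker's inequality, the paths can be coupled to agree with probability at least $1-\varepsilon/2$.

For each edge, hang a balanced binary search tree on its new vertices below the deeper of its endpoints. This gives an elimination tree of depth $d+O(B)$. The new size parameter is $O(B)$, and Theorem 5 applies. ∎

### A.5 Solving Is Hard

For an integer $0\le s\le A$, let $I_s$ be the open interval of length $1/2$ on the outlet, centered at $A-s+\frac12$. Put $\eta=2^{-r-4}$.

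**Lemma 2.** *On a chain of bypasses, $X$ can be coupled with a uniform $\xi\in\{0,1\}^r$ so that $\mathbb P[X_T\notin I_{a\cdot\xi}]\le\eta$.*

*Proof.* Apply the exit probabilities (2) to the whole edges at $v_{i-1}$, and put $q=e^{-2M}$. Each downstream edge has weight $b_j/s_j$ between $M/2$ and $M/(2(1-q))$. The upstream weights total at most $Mq/(1-q)$. So each downstream edge is the next one fully crossed with probability at least

$$\frac{1-q}{2(1+q)}\ge\frac{1-2q}2.$$

By the strong Markov property, the first $r$ passages follow any prescribed downstream route with probability at least $2^{-r}(1-2rq)$. They can thus be coupled to follow the route with lengths $1+a_i\xi_i$, except with probability $2rq\le r/M\le T$.

The signed distance from $v_i$, taken positive downstream, satisfies (1) at $v_i$. By Theorem 1, its increments during a passage from $v_i$ are those of $Y_t=Mt+W_t$. Doob's inequality gives $\sup_{t\le T}|W_t|<1/4$ except with probability $16T$.

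On that event, $Y$ never falls by $1/2$ on $[0,T]$, so no edge is crossed upstream. Moreover, $Y$ stays below $r+A+\frac34$ and ends above $r+A+\frac14$. The particle therefore completes its route, of length $r+a\cdot\xi$, and does not reach the end of the outlet. Its outlet coordinate at time $T$ is

$$Y_T-r-a\cdot\xi=A-a\cdot\xi+\tfrac12+W_T.$$

The total failure probability is at most $17T\le\eta$. ∎

*Proof of Theorem 6.*

**(a)** Take $a_i=2^i$, so that $a\cdot\xi$ is uniform on $2^r$ even integers. Discard the two extreme values. For each remaining $s$, let $J_s$ be the open interval of length $3/2$ concentric with $I_s$. These intervals are disjoint and lie in the outlet.

If $f$ has $p$ coefficients, it has at most $p$ breakpoints and turning points in total. So it is monotone on all but $p$ of the $J_s$. Where it is monotone, $\int_{I_s}f\le\int_{J_s\setminus I_s}|f|$, and hence

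$$\int_{J_s}|f-\rho_T|\ge\int_{I_s}\rho_T-\int_{J_s\setminus I_s}\rho_T.$$

Summing over these $s$ and using Lemma 2 gives

$$\|f-\rho_T\|_{L^1}\ge1-(p+2)2^{-r}-2\eta.$$

An error of at most $1/2$ forces the integer $p$ to be at least $2^{r-1}-2\ge2^{r-2}$.

**(b)** By Lemma 2, $2^r\,\mathbb P[X_T\in I_s]$ is within $1/16$ of the number of solutions $\xi$ of $a\cdot\xi=s$. An estimate of the probability with $\varepsilon=2^{-r-2}$ determines that number by rounding. Counting solutions of subset sum is #P-complete, and the instance has polynomial binary length.

**(c)** Suppose such an algorithm exists. Given a pair $(a,y)$, build the chain for $a$. Let $f_s$ be the estimate for the unit cell containing $I_s$. Accept if $f_s\ge2^{-r-1}$ for some $0\le s\le A$ with $s\equiv y\pmod{4^r}$. There are at most $r$ such values of $s$, so the test takes polynomial time.

Fix $a$ and put $q_s=\mathbb P[a\cdot\xi=s]$. By Lemma 2,

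$$\sum_s|f_s-q_s|\le\tfrac14+2\eta\le\tfrac13.$$

Every nonzero $q_s$ is at least $2^{-r}$. If $y\equiv a\cdot\xi$, rejection therefore requires $f_s<q_s/2$ at $s=a\cdot\xi$. This has probability at most $2\sum_s|f_s-q_s|\le2/3$, so the test accepts with probability at least $1/3$.

On the other hand, $\sum_s|f_s|\le4/3$, so at most $2^{r+2}$ values of $s$ pass the threshold. A uniform $y$ is accepted with probability at most $2^{r+2}/4^r$, which tends to zero. The test distinguishes the two distributions, contradicting the subset sum assumption. ∎
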